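# An optimal parameterized block LU iteration for nonlinear double and multiple saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study block tridiagonal saddle point problems whose diagonal blocks are gradients of smooth convex functions. The last block may also contain a nonsmooth convex term with a computable proximal map. We construct an iteration from a parameterized inexact block LU factorization. If the approximate pivots match the successive Schur complements uniformly, with condition numbers $\kappa_0,\dots,\kappa_N$, then the iteration converges globally with the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=\kappa_0\cdots\kappa_N$. A step needs one LU sweep and at most four gradients of each nonlinear block. No deterministic method that accesses the last coupling block by one product with it and one with its transpose per step has a smaller dimension-independent factor. When only the first block is nonlinear, we also determine, in an explicit range of condition numbers, the optimal factor for one gradient per step. For smooth strongly convex minimization under linear equality constraints it equals $\max\{1-\kappa_0^{-1/2},(\sqrt\kappa-1)/(\sqrt\kappa+1)\}$, provided $\kappa_0\ge\min\{4,\kappa_1\}$.

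## 1 Introduction

Mixed discretizations of nonlinear elasticity and of quasilinear diffusion lead to double, or twofold, saddle point problems [8]. A model problem is

$$
\nabla f(x)+B^\top y=b_0,\qquad Bx+C^\top z=b_1,\qquad Cy=b_2, \tag{1}
$$

where $f$ is smooth and strongly convex, and $B$ and $C$ have full row rank. More generally, let $N\ge1$, $\sigma_k=(-1)^{N-k}$ and $\mathbf x=(x_0;\dots;x_N)$. We consider

$$
\mathcal K(\mathbf x)+\mathcal J\eta=\mathbf b,\qquad \eta\in\partial\psi(x_N), \tag{2}
$$

in which $\mathcal J\eta=(0;\dots;0;\eta)$ and

$$
\mathcal K(\mathbf x)_k=B_kx_{k-1}+\sigma_k\nabla f_k(x_k)+B_{k+1}^\top x_{k+1},\qquad k=0,\dots,N.
$$

Terms containing $B_0$ or $B_{N+1}$ are absent. The function $\psi$ is closed, proper and convex. It vanishes for a system of equations, and an indicator function gives a variational inequality.

We are given symmetric positive definite (SPD) matrices $\hat S_0,\dots,\hat S_N$, the approximate pivots. Throughout the paper we make two assumptions.

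**(A1)** We have $f_k(x)=\frac12x^\top A_kx+\varphi_k(x)$, where $A_k$ is symmetric positive semidefinite and $\varphi_k$ is differentiable. For some $c_k\ge0$, both $\varphi_k$ and $\frac{c_k}2x^\top\hat S_kx-\varphi_k(x)$ are convex. If $c_k=0$, we take $\varphi_k=0$.

**(A2)** With $\tilde S_k=A_k+B_k\hat S_{k-1}^{-1}B_k^\top$, there are known constants $0<\gamma_k^-\le1\le\gamma_k^+$ such that

$$
\gamma_k^-\hat S_k\preceq\tilde S_k,\qquad \tilde S_k+c_k\hat S_k\preceq\gamma_k^+\hat S_k .
$$

We write

$$
\kappa_k=\frac{\gamma_k^+}{\gamma_k^-},\qquad \kappa=\kappa_0\cdots\kappa_N,\qquad \rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
$$

and suppose that $\kappa>1$. For problem (1) the pivots are usually called $\hat A,\hat S,\hat Q$. We then take $A_0=\gamma_0^-\hat A$ and $c_0=\gamma_0^+-\gamma_0^-$. Thus $\kappa_0$ is the condition number of $f$ in the $\hat A$-norm, while $\kappa_1$ and $\kappa_2$ are those of $\hat S^{-1}B\hat A^{-1}B^\top$ and $\hat Q^{-1}C\hat S^{-1}C^\top$. In this case $\gamma_k^-\le1\le\gamma_k^+$ is only a normalization.

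For linear problems, inexact block factorizations go back at least to Bank, Welfert and Yserentant [2]. Three-by-three factorizations were analyzed by Song and Huang [20]. Block diagonal preconditioners for any number of blocks were studied by Sogn and Zulehner [19] and, with nested approximations as in (A2), by Bergamaschi et al. [3]. Recently, Aslani, Najafi Kalyani and Khojasteh Salkuyeh [1] treated the linear case of (1), with the second equation negated, by the preconditioner

$$
\hat{\mathcal P}=\begin{pmatrix}I&0&0\\-\frac1\beta B\hat A^{-1}&I&0\\0&\frac1\alpha C\hat S^{-1}&I\end{pmatrix}
\begin{pmatrix}\hat A&B^\top&0\\0&\alpha\hat S&-C^\top\\0&0&\frac1\alpha\hat Q\end{pmatrix}. \tag{3}
$$

They left open the choice of the parameters and the extension to more blocks. Moreover, several of their motivating applications are nonlinear, and there eigenvalue estimates do not give global convergence.

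For nonlinear problems with two blocks, preconditioned iterations were given by Hu and Zou [10] and by Chen and Wei [5]. For strongly convex minimization under equality constraints, Salim et al. [17] obtained the optimal order $\sqrt{\kappa_0\kappa_1}\log(1/\varepsilon)$ for the number of matrix products. Li and Grigas [13] reached this order with single-loop methods that allow a term $\psi$. Their estimates contract a squared error by $1-1/\Pi$ with $\Pi\ge\sqrt{2\kappa}$. These results determine the order of the complexity but not the optimal factor.

Without constraints the optimal factor is known. It is $1-\kappa_0^{-1/2}$ per gradient, by Van Scoy, Freeman and Lynch [23] and Drori and Taylor [6]; see [22] for a proximal version. This is strictly worse than the Chebyshev factor for linear systems. The optimally tuned second-order Richardson iteration may even fail to converge on a nonquadratic function [12].

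In this paper we show that, when cost is measured in LU sweeps, nonlinearity does not worsen the optimal factor for (2). Under (A1) and (A2) we prove the following.

- A parameterized block LU iteration converges globally with the factor $\rho$. A step uses one sweep, one proximal map of $\psi$ in the $\hat S_N$-norm, and at most four gradients of each $\varphi_k$ (Theorem 2).
- This factor is optimal, uniformly in the dimension, among deterministic methods that access $B_N$ by one product with $B_N$ and one with $B_N^\top$ per step (Theorems 3 and 4).
- If only $f_0$ is nonquadratic, one gradient per step suffices whenever $\kappa_0\kappa_2\cdots\ge4$ and $\kappa_1\kappa_3\cdots\ge4$. For $N=1$ and $\kappa_0\ge\min\{4,\kappa_1\}$, the optimal factor with one gradient per step is $\max\{\rho,1-\kappa_0^{-1/2}\}$ (Theorem 4).

Several ingredients come from earlier work. Scaling pivots so that their errors have a definite sign is the idea of Bramble and Pasciak [4]. It was used for twofold problems by Gatica and Heuer [7] and for block factorizations by Schöberl and Zulehner [18]; see also [9]. Unequal parameters in the two triangular factors occur in Krzyżanowski's two-by-two family [11]. Our iteration works with the remainder of the splitting, in the spirit of Toland's duality [21]. The convergence proof combines the energy argument for the leapfrog scheme, the reflection inequality behind Peaceman–Rachford splitting [14], and the weighted off-by-one inequality of Lessard, Recht and Packard [12].

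Section 2 presents the splitting and the method. Section 3 establishes the spectral bounds, and Section 4 proves convergence. Optimality is the subject of Section 5. Section 6 works out two examples, and Section 7 concludes.

We write $(x;y)$ for $(x^\top,y^\top)^\top$, and $X\preceq Y$ when $Y-X$ is positive semidefinite. The Euclidean norm is $\|\cdot\|$. For $X\succeq0$ we put $\langle u,v\rangle_X=u^\top Xv$ and $\|u\|_X^2=u^\top Xu$.

## 2 The splitting and the proposed iterative method

**Proposition 1.** *Problem (2) has a unique solution $(\mathbf x^*,\eta^*)$.*

*Proof.* Put $\Phi_0=f_0$ and
$$
\Phi_k(x)=f_k(x)+\Phi_{k-1}^*\big(\sigma_{k-1}(b_{k-1}-B_k^\top x)\big),
$$
where $\Phi^*_{k-1}$ is the convex conjugate. The function $\Phi_0$ is strongly convex with Lipschitz gradient. If $\Phi_{k-1}$ has these two properties, then so does its conjugate. So does $\Phi_k$, because $A_k+\epsilon B_kB_k^\top$ is SPD for every $\epsilon>0$ by (A2).

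Successive elimination turns the rows $k<N$ of (2) into $x_k=\nabla\Phi_k^*(\sigma_k(b_k-B_{k+1}^\top x_{k+1}))$. The last row then says that $x_N$ minimizes $\Phi_N(x)+\psi(x)-b_N^\top x$. This determines $x_N$, and hence the other blocks and $\eta$. ∎

We use two families of parameters. Starting from $a_{-1}^\pm=1$ and $r_{-1}=1$, let

$$
a_k^-=\frac{\gamma_k^-}{a_{k-1}^+},\qquad a_k^+=\frac{\gamma_k^+}{a_{k-1}^-},\qquad r_k=\frac{a_k^+}{a_k^-}=\kappa_0\cdots\kappa_k .
$$

Then $a_k^-\le1\le a_k^+$. For $0\le k\le N$ define

$$
\alpha_k=\begin{cases}a_k^+,&\sigma_k=1,\\ a_k^-,&\sigma_k=-1,\end{cases}
\qquad\qquad \beta_{N+1}=\sqrt\kappa,\qquad \beta_k=\beta_{k+1}\,r_k^{-\sigma_k}. \tag{4}
$$

Set $M_k=\alpha_k\hat S_k$, $D_k=c_k\hat S_k$ and $G_k=B_kM_{k-1}^{-1}B_k^\top$. Let $\mathcal M=\operatorname{diag}(\sigma_kM_k)$, and let $\mathcal L$ have the blocks $B_1,\dots,B_N$ on its first subdiagonal and zeros elsewhere. The inexact factorization is

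$$
\mathcal P=(\mathcal M+\mathcal L)\,\mathcal M^{-1}(\mathcal M+\mathcal L^\top).
$$

It has the same off-diagonal blocks as $\mathcal K$, and its diagonal blocks are $\sigma_k(M_k-G_k)$. Hence $\mathcal K(\mathbf x)=\mathcal P\mathbf x-\mathcal R(\mathbf x)$ with

$$
\mathcal R(\mathbf x)_k=E_kx_k+D_kh_k(x_k), \tag{5}
$$

where

$$
\begin{array}{lll}
E_k=M_k-G_k-A_k-D_k,&\quad h_k(x)=x-D_k^{-1}\nabla\varphi_k(x),&\quad\text{if }\sigma_k=1,\\[1mm]
E_k=A_k+G_k-M_k,&\quad h_k(x)=D_k^{-1}\nabla\varphi_k(x),&\quad\text{if }\sigma_k=-1.
\end{array}
$$

We also put $g_k(x)=x-h_k(x)$. By (A1), both $g_k$ and $h_k$ are gradients of convex functions in the $D_k$-inner product, and both are $1$-Lipschitz in the $D_k$-norm. If $c_k=0$, then $g_k$, $h_k$ and the vectors $y_k$, $z_k$ below are omitted.

The method keeps one vector for each of the two terms in (5).

**Algorithm 1 (block LU iteration).** Set $w_k^{(0)}=w_k^{(-1)}=0$, $y_k^{(0)}=y_k^{(-1)}=h_k(0)$ and $z_k^{(0)}=0$. For $n=0,1,\dots$ do the following.

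1. For $k=0,\dots,N$, compute
$$u_k^{(n)}=\sigma_kM_k^{-1}\big(b_k+E_kw_k^{(n)}+D_ky_k^{(n)}-B_ku_{k-1}^{(n)}\big).$$
If $n=0$, set $u_N^{(-1)}=x_N^{(-1)}=u_N^{(0)}$.

2. With $\tau=\big(u_N^{(n)}+\rho u_N^{(n-1)}-2\rho x_N^{(n-1)}\big)/(1-\rho)$, compute
$$\xi^{(n)}=\operatorname*{arg\,min}_\xi\Big\{\sqrt\kappa\,\psi(\xi)+\tfrac12\|\xi-\tau\|_{M_N}^2\Big\},\qquad x_N^{(n)}=(1-\rho)\xi^{(n)}+\rho x_N^{(n-1)}.$$

3. For $k=N-1,\dots,0$, compute $x_k^{(n)}=u_k^{(n)}-\sigma_kM_k^{-1}B_{k+1}^\top x_{k+1}^{(n)}$.

4. For every $k$, set
$$w_k^{(n+1)}=(1+\rho^2)w_k^{(n)}-\rho^2w_k^{(n-1)}+\frac{1-\rho^2}{\beta_k}\big(x_k^{(n)}-w_k^{(n)}\big).$$

5. For every $k$ with $c_k>0$, apply Algorithm 2 to
$$v=x_k^{(n)}-y_k^{(n)}+\frac{\beta_k}{1-\rho^2}\big((1+\rho^2)y_k^{(n)}-2\rho^2y_k^{(n-1)}\big)$$
with the starting point $z_k^{(n)}$. Call the results $\bar g_k^{(n)},\bar h_k^{(n)},z_k^{(n+1)}$, and set
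$$y_k^{(n+1)}=\rho^2y_k^{(n-1)}+(1-\rho^2)\bar h_k^{(n)}.$$

The approximate solutions are
$$
\bar{\mathbf x}^{(n)}=\frac{\mathbf x^{(n+1)}-\rho^2\mathbf x^{(n-1)}}{1-\rho^2},\qquad n\ge1.
$$

To describe the local step, put

$$
\vartheta_k=1-\min\{\beta_k,\beta_k^{-1}\},\qquad \ell_k=\min\{\ell\ge1:\ \vartheta_k^{\ell}\le\rho^2\}. \tag{6}
$$

In the next algorithm the block index is dropped, and subscripts count local iterations.

**Algorithm 2 (local step).** The inputs are $v$ and a starting point $z_0$. Let $\omega_i=\vartheta^{\ell-i}(1-\vartheta)/(1-\vartheta^\ell)$ for $i=1,\dots,\ell$, with $0^0=1$.

1. If $\beta\le1$, compute $z_i=v+\vartheta h(z_{i-1})$ for $i=1,\dots,\ell$. Set $\bar g=\sum_i\omega_ig(z_i)$ and $\bar h=(v-\bar g)/\beta$.
2. If $\beta>1$, compute $z_i=v/\beta+\vartheta g(z_{i-1})$ for $i=1,\dots,\ell$. Set $\bar h=\sum_i\omega_ih(z_i)$ and $\bar g=v-\beta\bar h$.
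3. Return $\bar g$, $\bar h$ and $z_\ell$.

The gradient at $z_0$ is known from the previous call. Algorithm 2 therefore costs $\ell_k$ gradients of $\varphi_k$, each followed by a solve with $\hat S_k$.

Steps 1–4 need only one product with each of $A_k$, $B_k$ and $B_k^\top$. Indeed, the vector $M_{k-1}^{-1}B_k^\top w_k^{(n)}$ can be stored and updated by the recurrence in Step 4, since $M_{k-1}^{-1}B_k^\top x_k^{(n)}$ is formed in Step 3. The two terms containing $B_k$ in Step 1 can then be combined. These steps use two solves with each $\hat S_k$, $k<N$, one solve with $\hat S_N$, and one proximal map. The latter decouples into scalar problems when $\hat S_N$ is diagonal and $\psi$ is separable.

The parameters (4) extend those of (3). For a linear problem with all $c_k=0$ and $\psi=0$, Step 4 is the second-order Richardson iteration with the preconditioner $\mathcal P\operatorname{diag}(\beta_kI)$. Up to the sign of its second block row, (3) is a matrix of this form with $(\alpha_k)=(\beta,\alpha,1/\alpha)$ and $(\beta_k)=(1/\beta,1,1)$.

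## 3 Spectral properties of the splitting

The problem, the assumptions and both algorithms are invariant under the change of variables $x_k\mapsto M_k^{1/2}x_k$. In this section and in the proof of Theorem 2 we therefore take $M_k=I$, so that $G_k=B_kB_k^\top$. Put

$$
t_k=1/\beta_k,\qquad \delta_k=\sigma_k(t_k-t_{k+1}),\qquad \delta_{-1}=0 .
$$

Note that $t_N=\kappa^{1/2}$ and $t_{N+1}=\kappa^{-1/2}$.

**Proposition 2.** *For $0\le k\le N$ we have*

$$
E_k\succeq0,\quad E_k+D_k\preceq\kappa I,\quad \|B_k\|^2\le\kappa_k,\quad 0\le\delta_{k-1}\le\delta_k,\quad \kappa^{-1/2}\le\beta_k\le\kappa^{1/2},
$$

*and*

$$
t_k(E_k+D_k)+\delta_{k-1}G_k\preceq\delta_kI. \tag{7}
$$

*Moreover, $\ell_k\le4$.*

*Proof.* Let $\hat G_k=B_k\hat S_{k-1}^{-1}B_k^\top$. Since $a_{k-1}^-\le1\le a_{k-1}^+$, assumption (A2) gives

$$
A_k+\hat G_k/a_{k-1}^+\succeq a_k^-\hat S_k,\qquad A_k+D_k+\hat G_k/a_{k-1}^-\preceq a_k^+\hat S_k .
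$$

By (4), these two inequalities read

$$
\begin{array}{lll}
A_k+r_{k-1}^{-1}G_k\succeq r_k^{-1}I,&\quad A_k+D_k+G_k\preceq I,&\quad\text{if }\sigma_k=1,\\[1mm]
A_k+G_k\succeq I,&\quad A_k+D_k+r_{k-1}G_k\preceq r_kI,&\quad\text{if }\sigma_k=-1.
\end{array}
$$

They yield the first three assertions. In both cases they also give

$$
E_k+D_k+\sigma_k(1-r_{k-1}^{-\sigma_k})G_k\preceq\sigma_k(1-r_k^{-\sigma_k})I .
$$

From (4) we have $\delta_k=\sigma_kt_k(1-r_k^{-\sigma_k})$ and $\delta_{k-1}=\sigma_kt_k(1-r_{k-1}^{-\sigma_k})$. This proves (7). As $1\le r_{k-1}\le r_k$, it also proves $0\le\delta_{k-1}\le\delta_k$.

Consequently $t_{k-1}$ lies between $t_k$ and $t_{k+1}$ for $k\ge1$. All $t_k$, and hence all $\beta_k$, therefore lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Finally,
$$
\vartheta_k^2\le(1-\kappa^{-1/2})^2=(1-\kappa^{-1})\rho\le\rho,
$$
so that $\ell_k\le4$. ∎

Let $F_k=(E_k^{1/2},\,D_k^{1/2})$, so that $F_kF_k^\top=E_k+D_k$. Define

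$$
\mathcal F=\operatorname{diag}(F_k),\qquad \mathcal H=I-\mathcal F^\top\mathcal P^{-1}\mathcal F,\qquad \mathcal V=\mathcal F^\top\mathcal P^{-1}\mathcal J,\qquad \Lambda=\operatorname{diag}(\beta_kI),
$$

where $\Lambda$ is partitioned like $\mathcal H$.

**Theorem 1.** *Under (A1) and (A2), the matrices*

$$
\mathcal X=\mathcal H-\kappa^{-1/2}\Lambda,\qquad \mathcal Y=\kappa^{1/2}\Lambda-\mathcal H-\mathcal V\mathcal V^\top
$$

*are positive semidefinite.*

*Proof.* Fix a vector $p=(p_0;\dots;p_N)$ and let $u=(\mathcal M+\mathcal L)^{-1}\mathcal Fp$. Thus $u_k=\sigma_k(F_kp_k-B_ku_{k-1})$, with $u_{-1}=0$. The factorization of $\mathcal P$ gives

$$
p^\top\mathcal F^\top\mathcal P^{-1}\mathcal Fp=\sum_k\sigma_k\|u_k\|^2,\qquad \mathcal V^\top p=u_N .
$$

Introduce

$$
L_j=\sum_{k=0}^j\beta_k\|p_k\|^2,\qquad H_j=\sum_{k=0}^j\big(\|p_k\|^2-\sigma_k\|u_k\|^2\big),\qquad \Theta_j=\sigma_j(H_j-t_{j+1}L_j),
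$$

all of which vanish for $j=-1$. Because $t_j\beta_j=1$, we have

$$
\sigma_j(t_jL_j-H_j)=\Theta_{j-1}+\|u_j\|^2 . \tag{8}
$$

By definition, $p^\top\mathcal Xp=\Theta_N$. By (8) with $j=N$, $p^\top\mathcal Yp=\Theta_{N-1}$. It therefore suffices to prove that every $\Theta_j$ is nonnegative. Adding $\Theta_j$ to (8) gives

$$
\delta_jL_j=\Theta_j+\Theta_{j-1}+\|u_j\|^2 . \tag{9}
$$

Suppose that $\Theta_i\ge0$ for all $i<j$. Then there is a number $\lambda\in[0,L_{j-1}]$ with

$$
\|u_{j-1}\|^2=\delta_{j-1}\lambda,\qquad \Theta_{j-1}\le\delta_{j-1}(L_{j-1}-\lambda).
$$

For $j=0$ take $\lambda=0$. For $j\ge1$ this follows from (9) at the index $j-1$, again with $\lambda=0$ if $\delta_{j-1}=0$.

For every unit vector $e$, the Cauchy–Schwarz inequality and (7) give

$$
|e^\top u_j|^2\le\big(t_j\|F_j^\top e\|^2+\delta_{j-1}\|B_j^\top e\|^2\big)\big(\beta_j\|p_j\|^2+\lambda\big)\le\delta_j\big(\beta_j\|p_j\|^2+\lambda\big).
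$$

Since $\delta_{j-1}\le\delta_j$, it follows that

$$
\Theta_{j-1}+\|u_j\|^2\le\delta_j(L_{j-1}-\lambda)+\delta_j\big(\beta_j\|p_j\|^2+\lambda\big)=\delta_jL_j .
$$

Now (9) shows that $\Theta_j\ge0$. ∎

In particular, $\Lambda^{-1}\mathcal H$ has its spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, although $\mathcal P$ is indefinite. The matrix $\mathcal H$ depends on the functions $\varphi_k$ only through the constants $c_k$. The additional term $\mathcal V\mathcal V^\top$ is what will allow us to include $\psi$.

## 4 Global convergence

Algorithm 2 does not solve the local equation $\beta h(z)+g(z)=v$ accurately. It does satisfy the following inequality, which is all we need.

**Proposition 3.** *Fix a block with $c_k>0$ and drop its index. There is a function $W$, independent of $v$ and $z_0$, with*

$$
0\le W(z)\le\frac{\|z-x^*\|_D^2}{4(1-\rho^2)},
$$

*such that the output of Algorithm 2 satisfies $\beta\bar h+\bar g=v$ and*

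$$
\big\langle\bar g-g(x^*),\ \bar h-h(x^*)\big\rangle_D\ \ge\ W(z_\ell)-\rho^2W(z_0). \tag{10}
$$

*Proof.* The identity $\beta\bar h+\bar g=v$ is immediate. The case $\beta>1$ reduces to the case $\beta\le1$ on replacing $(g,h,\beta,v)$ by $(h,g,1/\beta,v/\beta)$. So let $\beta=1-\vartheta\le1$. All inner products and norms in this proof are those of $D$.

Subtract $x^*$, $g(x^*)$, $h(x^*)$ and $\beta h(x^*)+g(x^*)$ from $z$, $g$, $h$ and $v$, respectively. This leaves the formulas of Algorithm 2 unchanged, so we may assume $x^*=0$ and $g(0)=h(0)=0$.

Let $\phi$ be the convex function with gradient $h$ and $\phi(0)=0$. Since $h$ is $1$-Lipschitz, the standard inequality [16, Theorem 2.1.5]

$$
\phi(z)\ge\phi(z')+\langle h(z'),z-z'\rangle+\tfrac12\|h(z)-h(z')\|^2
$$

holds for all $z,z'$. In terms of $U(z)=\langle h(z),z\rangle-\phi(z)-\frac12\|h(z)\|^2$, it becomes

$$
U(z)-U(z')\le\langle g(z),\,h(z)-h(z')\rangle. \tag{11}
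$$

Taking $z=0$, and then $z'=0$, we find

$$
0\le U(z)\le\langle g(z),h(z)\rangle\le\tfrac14\|z\|^2. \tag{12}
$$

We have $v-g(z_i)=h(z_i)-\vartheta h(z_{i-1})$. Adding $\vartheta$ times (11) to $1-\vartheta$ times the middle inequality of (12) therefore gives

$$
\langle g(z_i),\,v-g(z_i)\rangle\ge U(z_i)-\vartheta U(z_{i-1}).
$$

The function $a\mapsto\langle a,v-a\rangle$ is concave, and the weights $\omega_i$ sum to one. Hence

$$
\langle\bar g,\bar h\rangle=\frac{\langle\bar g,v-\bar g\rangle}{1-\vartheta}
\ge\sum_{i=1}^\ell\frac{\vartheta^{\ell-i}}{1-\vartheta^\ell}\big(U(z_i)-\vartheta U(z_{i-1})\big)
=\frac{U(z_\ell)-\vartheta^\ell U(z_0)}{1-\vartheta^\ell}.
$$

Since $\vartheta^\ell\le\rho^2$, the function $W=U/(1-\vartheta^\ell)$ has the required properties. ∎

Write $\|\mathbf x\|_M^2=\sum_k\|x_k\|_{M_k}^2$.

**Theorem 2.** *Suppose that (A1) and (A2) hold and that $\psi$ is closed, proper and convex. Then Algorithm 1 uses at most four gradients of each $\varphi_k$ per step, and for all $n\ge1$*

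$$
\|\bar{\mathbf x}^{(n)}-\mathbf x^*\|_M\le12(N+1)^2\kappa^3\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{n}\Big(\|\mathbf x^*\|_M+\|\eta^*\|_{M_N^{-1}}\Big).
$$

*Proof.* The bound on the number of gradients is contained in Proposition 2. As before, take $M_k=I$.

*(i) The error equation.* Put $\eta^{(n)}=u_N^{(n)}-x_N^{(n)}$ and $\tilde\eta^{(n)}=\eta^{(n)}-\eta^*$. Define block vectors $p^{(n)}$ and $e^{(n)}$ by

$$
p_k^{(n)}=\Big(E_k^{1/2}\big(w_k^{(n)}-x_k^*\big);\ D_k^{1/2}\big(y_k^{(n)}-h_k(x_k^*)\big)\Big),\qquad
e_k^{(n)}=\Big(0;\ D_k^{1/2}\big(\bar g_k^{(n)}-g_k(x_k^*)\big)\Big).
$$

By Steps 1 and 3, the $k$th block of $\mathcal P\mathbf x^{(n)}+\mathcal J\eta^{(n)}$ is $b_k+E_kw_k^{(n)}+D_ky_k^{(n)}$. The solution satisfies $\mathcal P\mathbf x^*+\mathcal J\eta^*=\mathbf b+\mathcal R(\mathbf x^*)$. Subtracting, and using $\mathcal J^\top\mathcal P^{-1}\mathcal J=I$, we obtain

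$$
\mathbf x^{(n)}-\mathbf x^*=\mathcal P^{-1}\big(\mathcal Fp^{(n)}-\mathcal J\tilde\eta^{(n)}\big),\qquad x_N^{(n)}-x_N^*=\mathcal V^\top p^{(n)}-\tilde\eta^{(n)}. \tag{13}
$$

By the initialization, the second identity also holds for $n=-1$.

Step 5 and the identity $\beta\bar h+\bar g=v$ give

$$
\frac{\beta_k}{1-\rho^2}\big(y_k^{(n+1)}-(1+\rho^2)y_k^{(n)}+\rho^2y_k^{(n-1)}\big)=x_k^{(n)}-y_k^{(n)}-\bar g_k^{(n)}.
$$

We combine this with Step 4, with (13), and with $x_k^*=g_k(x_k^*)+h_k(x_k^*)$. The result is

$$
\frac{\Lambda}{1-\rho^2}\big(p^{(n+1)}-(1+\rho^2)p^{(n)}+\rho^2p^{(n-1)}\big)+\mathcal Hp^{(n)}+\mathcal V\tilde\eta^{(n)}+e^{(n)}=0. \tag{14}
$$

*(ii) The nonsmooth term.* Introduce

$$
s^{(n)}=p^{(n)}+\rho p^{(n-1)},\qquad d^{(n)}=p^{(n)}-\rho p^{(n-1)},\qquad \nu^{(n)}=\tilde\eta^{(n)}+\rho\tilde\eta^{(n-1)},
$$

$$
\zeta^{(n)}=\mathcal V^\top d^{(n)}+2\rho\tilde\eta^{(n-1)},\qquad \chi^{(n)}=\zeta^{(n)}-2\nu^{(n)}.
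$$

In Step 2 we have $(1-\rho)(\tau-\xi^{(n)})=\eta^{(n)}+\rho\eta^{(n-1)}$. Since $(1-\rho)\sqrt\kappa=1+\rho$, the optimality condition for $\xi^{(n)}$ reads

$$
\eta^*+\frac{\nu^{(n)}}{1+\rho}\in\partial\psi(\xi^{(n)}).
$$

On the other hand, (13) gives $(1-\rho)(\xi^{(n)}-x_N^*)=\zeta^{(n)}-\nu^{(n)}$. Monotonicity of $\partial\psi$ now yields $\langle\nu^{(n)},\zeta^{(n)}-\nu^{(n)}\rangle\ge0$. Therefore

$$
\|\chi^{(n)}\|\le\|\zeta^{(n)}\|,\qquad \|\nu^{(n)}\|\le\|\zeta^{(n)}\|. \tag{15}
$$

*(iii) Decay of the energy.* Note that

$$
\kappa^{1/2}-\kappa^{-1/2}=\frac{4\rho}{1-\rho^2},\qquad \kappa^{1/2}+\kappa^{-1/2}=\frac{2(1+\rho^2)}{1-\rho^2}.
$$

Hence (14), multiplied by $4\rho$, is the same as

$$
\mathcal X\big(s^{(n+1)}+\rho s^{(n)}\big)+\mathcal Y\big(d^{(n+1)}-\rho d^{(n)}\big)+\mathcal V\big(\zeta^{(n+1)}-\rho\chi^{(n)}\big)+4\rho e^{(n)}=0. \tag{16}
$$

Here we used $\zeta^{(n+1)}-\rho\chi^{(n)}=\mathcal V^\top(d^{(n+1)}-\rho d^{(n)})+4\rho\tilde\eta^{(n)}$. The vector $q^{(n)}=p^{(n+1)}-\rho^2p^{(n-1)}$ satisfies

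$$
q^{(n)}=s^{(n+1)}-\rho s^{(n)}=d^{(n+1)}+\rho d^{(n)},\qquad \mathcal V^\top q^{(n)}=\zeta^{(n+1)}+\rho\chi^{(n)}. \tag{17}
$$

Taking the inner product of (16) with $q^{(n)}$ gives

$$
\begin{aligned}
&\|s^{(n+1)}\|_{\mathcal X}^2+\|d^{(n+1)}\|_{\mathcal Y}^2+\|\zeta^{(n+1)}\|^2+4\rho\langle e^{(n)},q^{(n)}\rangle\\
&\qquad=\rho^2\Big(\|s^{(n)}\|_{\mathcal X}^2+\|d^{(n)}\|_{\mathcal Y}^2+\|\chi^{(n)}\|^2\Big).
\end{aligned}
$$

By Step 5, the second half of $q_k^{(n)}$ is $(1-\rho^2)D_k^{1/2}\big(\bar h_k^{(n)}-h_k(x_k^*)\big)$. Thus (10) implies

$$
\langle e^{(n)},q^{(n)}\rangle\ge(1-\rho^2)\sum_{k:\,c_k>0}\Big(W_k(z_k^{(n+1)})-\rho^2W_k(z_k^{(n)})\Big).
$$

Define $\mathcal E_n\ge0$ by

$$
\mathcal E_n^2=\|s^{(n)}\|_{\mathcal X}^2+\|d^{(n)}\|_{\mathcal Y}^2+\|\zeta^{(n)}\|^2+4\rho(1-\rho^2)\sum_{k:\,c_k>0}W_k(z_k^{(n)}).
$$

Every term is nonnegative, by Theorem 1 and Proposition 3. Using (15), we conclude that

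$$
\mathcal E_{n+1}\le\rho\,\mathcal E_n,\qquad n\ge0. \tag{18}
$$

*(iv) The error bound.* By Proposition 2,

$$
\mathcal X+\mathcal Y+\mathcal V\mathcal V^\top=(\kappa^{1/2}-\kappa^{-1/2})\Lambda\succeq(1-\kappa^{-1})I\succeq\rho I .
$$

The triangle inequality, (15) and (17) then give $\sqrt\rho\,\|q^{(n)}\|\le\mathcal E_{n+1}+\rho\mathcal E_n$. Hence $\|q^{(n)}\|\le2\rho^n\mathcal E_0$, and also $\|\nu^{(n)}\|\le\rho^n\mathcal E_0$. From (13),

$$
(1-\rho^2)\big(\bar{\mathbf x}^{(n)}-\mathbf x^*\big)=\mathcal P^{-1}\Big(\mathcal Fq^{(n)}-\mathcal J\big(\nu^{(n+1)}-\rho\nu^{(n)}\big)\Big).
$$

The nonzero blocks of $(\mathcal M+\mathcal L)^{-1}$ are $\pm I$ and $\pm B_k\cdots B_{j+1}$, and their norms are at most $\sqrt\kappa$. So $\|\mathcal P^{-1}\|\le(N+1)^2\kappa$. Moreover, $\|\mathcal F\|\le\sqrt\kappa$ and $(1-\rho^2)^{-1}\le\sqrt\kappa$. It follows that

$$
\|\bar{\mathbf x}^{(n)}-\mathbf x^*\|\le4(N+1)^2\kappa^2\rho^n\mathcal E_0 .
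$$

It remains to estimate $\mathcal E_0$. We have $\|p^{(0)}\|^2\le\kappa\|\mathbf x^*\|^2$ and $\mathcal H\preceq\kappa I$. Since $p^{(-1)}=p^{(0)}$,

$$
\|s^{(0)}\|_{\mathcal X}^2+\|d^{(0)}\|_{\mathcal Y}^2+\|\mathcal V^\top d^{(0)}\|^2=4\rho\|p^{(0)}\|_{\mathcal H}^2\le4\kappa^2\|\mathbf x^*\|^2 .
$$

The last term of $\mathcal E_0^2$ is at most $\kappa\|\mathbf x^*\|^2$ by Proposition 3, and $\tilde\eta^{(-1)}=-\eta^*$. Thus $\mathcal E_0\le3\kappa(\|\mathbf x^*\|+\|\eta^*\|)$, which completes the proof. ∎

Any other initial guess is covered by translating the unknowns. The constant in Theorem 2 is not sharp, but it is independent of the dimension. Since $|\ln\rho|\ge2/\sqrt\kappa$, the factor multiplying the initial error falls below $\varepsilon$ once $n\ge\frac12\sqrt\kappa\,\ln\big(12(N+1)^2\kappa^3/\varepsilon\big)$.

## 5 Optimality of the convergence factor

The next theorem adapts the classical tridiagonal construction and the resisting oracle argument [15, 16].

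**Theorem 3.** *Fix $N\ge1$, constants $\gamma_k^\pm$ with $\kappa>1$, and integers $n,n'\ge0$. Consider a deterministic algorithm that knows all data except $B_N$, makes at most $n$ products with $B_N$ and $n'$ products with $B_N^\top$, and returns $\tilde{\mathbf x}$. There is a problem satisfying (A1) and (A2), with quadratic $f_0$, $f_1=\dots=f_N=\psi=0$ and $\hat S_k=I$, for which*

$$
\|\tilde{\mathbf x}-\mathbf x^*\|\ge c\,\rho^n\|\mathbf x^*\|>0 .
$$

*The dimension depends on $n$ and $n'$, while $c>0$ depends only on $N$ and the $\gamma_k^\pm$.*

*Proof.* Let $m=n+2$ and $d=4n+n'+4$. Define $\alpha_k'$ by $\{\alpha_k,\alpha_k'\}=\{a_k^-,a_k^+\}$. For $k<N$ put $S_k=\operatorname{diag}(\alpha_kI_d,\alpha_k'I_{2d})$, and take

$$
f_0(x)=\tfrac12x^\top S_0x,\qquad B_k=(S_kS_{k-1})^{1/2}\quad(1\le k<N).
$$

The eigenvalues of $S_0$ are $\gamma_0^\pm$, and those of $B_kB_k^\top$ are $\gamma_k^\pm$. The matrices $S_k$ are the exact Schur complements.

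For two orthonormal families $e_1,\dots,e_m$ and $v_1,\dots,v_{m+1}$ in $\mathbb R^d$, define

$$
Z_1=\frac12\sum_{i=1}^me_i(v_i-v_{i+1})^\top,\qquad Z_2=\frac12\sum_{i=1}^me_i(v_i+v_{i+1})^\top,\qquad Z_3=I-\sum_{i=1}^me_ie_i^\top,
$$

$$
B_N=\Big(\sqrt{\gamma_N^+}\,Z_1,\ \sqrt{\gamma_N^-}\,Z_2,\ \sqrt{\gamma_N^-}\,Z_3\Big),\qquad \mathbf b=\mathcal Je_1 .
$$

As $\sum_iZ_iZ_i^\top=I$, assumption (A2) holds for $k=N$ as well. Since $\alpha_{N-1}=a_{N-1}^-$, the last Schur complement is

$$
S_N=a_N^-I+(a_N^+-a_N^-)Z_1Z_1^\top .
$$

It leaves the span of the $e_i$ invariant. In this basis it is a positive multiple of $\operatorname{tridiag}(-1,\rho+\rho^{-1},-1)$. Therefore $x_N^*=S_N^{-1}e_1$ is a multiple of $\sum_{i=1}^m(\rho^i-\rho^{2m+2-i})e_i$, and

$$
|e_m^\top x_N^*|\ge(1-\rho^2)^{3/2}\rho^{n+1}\|x_N^*\|. \tag{19}
$$

Also $x_k^*=-\sigma_kS_k^{-1}B_{k+1}^\top x_{k+1}^*$ for $k<N$. So $\|\mathbf x^*\|\le c'\|x_N^*\|$, where $c'$ depends only on $N$ and the $\gamma_k^\pm$.

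We choose the two families while the algorithm runs. Initially we fix $e_1,v_1,v_2$. When the $j$th product with $B_N$ is requested, we fix $e_{j+1}$ and $v_{j+2}$. Each new vector is taken orthogonal to the earlier vectors of its family and to the length-$d$ blocks of all queries so far, including the current one.

With this rule, the $j$th product with $B_N$ and all products with $B_N^\top$ before the next one involve only $e_1,\dots,e_{j+1}$ and $v_1,\dots,v_{j+2}$. Products with $B_N^\top$ before the first one involve only $e_1,v_1,v_2$. Thus every answer is determined when it is requested, and it agrees with the final matrix.

When the algorithm stops, $e_m$ has not been fixed. We choose the remaining vectors by the same rule, and also orthogonal to $\tilde x_N$. Each choice is subject to at most $m+3n+n'+1<d$ linear conditions, so it is possible. Now $\|\tilde x_N-x_N^*\|\ge|e_m^\top x_N^*|$, and (19) proves the claim. ∎

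We also use the following result of Drori and Taylor [6, Corollary 3]. Let $0<\mu<L$, and let a deterministic method evaluate a function and its gradient at most $n$ times. Consider all $\mu$-strongly convex functions on $\mathbb R^{2n+1}$ with $L$-Lipschitz gradient whose minimizer lies in the unit ball. Over these functions, the supremum of the distance from the output to the minimizer is at least

$$
(\mu/L)^{1/4}\big(1-\sqrt{\mu/L}\big)^n . \tag{20}
$$

Fix $N$ and the $\gamma_k^\pm$. We say that a method *has the factor* $\theta$ on a class of problems if its error after $n$ steps is at most
$$
c\,\theta^n\big(\|\mathbf x^*\|_M+\|\eta^*\|_{M_N^{-1}}\big),
$$
with one constant $c$ for all $n$ and all problems of the class, in all dimensions. A bounded amount of start-up work is allowed. Let

$$
\kappa_{\rm e}=\prod_{k\ \rm even}\kappa_k,\qquad \kappa_{\rm o}=\prod_{k\ \rm odd}\kappa_k .
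$$

**Theorem 4.** *Consider deterministic methods that access $B_N$ only through one product with $B_N$ and a bounded number of products with $B_N^\top$ per step.*

*(a) On the class of all problems (2) satisfying (A1) and (A2), the smallest factor is $\rho$. It is attained by Algorithm 1.*

*(b) Restrict the class by $c_1=\dots=c_N=0$, and allow access to $\varphi_0$ only through one evaluation of its value and gradient per step. Then no factor is smaller than $\max\{\rho,1-\kappa_0^{-1/2}\}$. Algorithm 1, with one $\gamma_k^+$ enlarged if necessary, attains*

$$
\rho_1=\max\big\{\rho,\ 1-\kappa_{\rm e}^{-1/2},\ 1-\kappa_{\rm o}^{-1/2}\big\}.
$$

*(c) In the setting of (b), the smallest factor is $\rho$ if $\min\{\kappa_{\rm e},\kappa_{\rm o}\}\ge4$. If $N=1$ and $\kappa_0\ge\min\{4,\kappa_1\}$, it is*

$$
\max\left\{1-\frac1{\sqrt{\kappa_0}},\ \frac{\sqrt{\kappa_0\kappa_1}-1}{\sqrt{\kappa_0\kappa_1}+1}\right\}. \tag{21}
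$$

*All statements remain true on the subclass with $f_1=\dots=f_N=\psi=0$.*

*Proof.* Part (a) follows from Theorems 2 and 3. Theorem 3 also gives the lower bound $\rho$ in (b).

For the other lower bound in (b) we may assume $\kappa_0>1$. Let $f$ be as in (20), with $\mu=\gamma_0^-$ and $L=\gamma_0^+$. Take $f_0(x;t)=f(x)+\frac\mu2t^2$ with a scalar $t$, and let the blocks $k\ge1$ be one-dimensional. Put $\hat S_k=I$, $\mathbf b=0$, $f_1=\dots=f_N=\psi=0$, and
$$
B_1=\Big(0,\dots,0,\sqrt{\gamma_1^-}\Big),\qquad B_k=\sqrt{\gamma_k^-}\quad(k\ge2).
$$
The solution of (2) consists of the minimizer of $f$ followed by zeros. Hence (20) excludes every factor below $1-\kappa_0^{-1/2}$.

We turn to the upper bound in (b). From (4) we obtain $\beta_k=\beta_{k+2}\,\kappa_{k+1}^{\sigma_k}$ for $k<N$, and thus $\beta_0=(\kappa_{\rm o}/\kappa_{\rm e})^{\sigma_0/2}$. Let $u\ge v\ge1$ be the two numbers $\sqrt{\kappa_{\rm e}}$ and $\sqrt{\kappa_{\rm o}}$. Then $\vartheta_0=1-v/u$ and $1-\rho^2=4uv/(uv+1)^2$. By (6),

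$$
\ell_0=1\iff uv+1\ge2u\iff\rho\ge1-1/u. \tag{22}
$$

If these conditions hold, Theorem 2 gives the factor $\rho=\rho_1$ with one gradient per step.

Otherwise $v<2-1/u\le u$. We enlarge one $\gamma_k^+$ of the parity corresponding to $v$ until $v=2-1/u$. This preserves (A2) and changes the norms only by fixed factors. The conditions (22) now hold with equality, and Theorem 2 gives the factor $1-1/u=\rho_1$.

Finally, if $v\ge2$, then (22) holds and $\rho_1=\rho$. If $N=1$ and $\kappa_0\ge\kappa_1$, then $\rho_1$ equals (21). If $N=1$ and $4\le\kappa_0<\kappa_1$, then $v\ge2$. In each case the two bounds in (b) coincide, which proves (c). ∎

Outside the ranges in (c), the bounds in (b) may differ, and then we have not determined the optimal factor for one gradient per step. The gap is at most a factor of two in the asymptotic number of steps, since $\rho_1\le\max\{\rho,1-\kappa^{-1/2}\}\le\sqrt\rho$. Part (a) has no such restriction.

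## 6 Examples

The following examples are direct applications of the theorems. No numerical experiments are reported.

**Example 1.** For the nonlinear double saddle point problem (1), the parameters (4) are

$$
(\alpha_0,\alpha_1,\alpha_2)=\Big(\gamma_0^+,\ \frac{\gamma_1^-}{\gamma_0^+},\ \frac{\gamma_0^+\gamma_2^+}{\gamma_1^-}\Big),\qquad
(\beta_0,\beta_1,\beta_2)=\Big(\frac{\kappa_1}{\sqrt\kappa},\ \frac{\sqrt\kappa}{\kappa_2},\ \frac1{\sqrt\kappa}\Big).
$$

Here $E_0=0$, so $u_0^{(n)}$ needs no solve once $\hat A^{-1}b_0$ is stored. Suppose that $\kappa_1\ge4$ and $\kappa_0\kappa_2\ge4$. A step then uses one gradient of $f$ and five solves: two with $\hat A$, two with $\hat S$ and one with $\hat Q$. This is the number of solves in one forward and backward substitution with (3).

For instance, if $\kappa_0=\kappa_1=\kappa_2=4$, then $(\beta_k)=(\frac12,2,\frac18)$ and the factor is $7/9$ for every admissible $f$. By Theorem 3, it cannot be improved even for quadratic $f$.

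**Example 2.** Consider minimizing a smooth strongly convex function $f$ subject to $Bx=b_1$. Let $\kappa_0>1$ and $\kappa_B>1$ be the condition numbers of $f$ and $BB^\top$. This is (2) with $N=1$, $b_0=0$ and $f_1=\psi=0$. With scalar pivots we have $\kappa_1=\kappa_B$, and (21) is the optimal factor whenever $\kappa_0\ge\min\{4,\kappa_B\}$. The same factor is attained for the constraints $Bx\ge b_1$. In that case $\psi$ is the indicator function of the nonnegative orthant, and Step 2 takes a positive part.

For equality constraints one may instead wish to minimize the number of gradients. Let $\hat S_1^{-1}$ consist of $j$ Chebyshev steps for $\tilde S_1$. A step of Algorithm 1 then costs $j$ products with each of $B$ and $B^\top$, and the usual Chebyshev bound allows

$$
\sqrt{\kappa_1}=\coth\big(j\operatorname{artanh}\kappa_B^{-1/2}\big).
$$

Choose the smallest $j$ for which $\sqrt{\kappa_1}\le2-\kappa_0^{-1/2}$. Theorem 4(b) gives the factor $1-\kappa_0^{-1/2}$ per gradient, which is optimal by (20).

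As $\kappa_0,\kappa_B\to\infty$, we have $j\sim\frac12(\ln3)\sqrt{\kappa_B}$. The coefficient of $\ln(1/\varepsilon)$ in the number of products with $B$ is then asymptotic to $\frac12(\ln3)\sqrt{\kappa_0\kappa_B}$. The lower bound from Theorem 3 is asymptotic to $\frac12\sqrt{\kappa_0\kappa_B}$. Thus the optimal gradient factor is reached with a number of products that, in this limit, is less than ten percent above the minimum.

## 7 Conclusions and open questions

We have extended parameterized block LU preconditioning to multiple saddle point problems with smooth convex diagonal blocks and a nonsmooth convex term in the last block. Under (A1) and (A2), the explicit parameters (4) give global convergence with the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per sweep. This is the best dimension-independent factor for deterministic methods in the model of Section 5. At most four gradients per block and step are needed, and in the ranges of Theorem 4(c) the optimal factor for a single gradient is also determined.

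Some questions remain open:

- finding the optimal factor for one gradient per step outside the ranges of Theorem 4(c), and when several blocks are nonquadratic;
- estimating the constants $\gamma_k^\pm$ during the iteration without losing the optimal factor;
- treating monotone diagonal blocks that are not gradients, for which inequality (11) is unavailable.
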